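# Limits of Interaction Detection by Convex Penalties in a Nonparametric Concurrent Regression Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pan, Wang and Wu detect interactions among functional covariates by penalizing the component norms of a Gaussian-kernel ANOVA decomposition, and they prove risk consistency. We determine how far this can be strengthened to selection consistency. By this we mean recovering the components of every hierarchical function in the model space, under every centered error law with bounded conditional variance, with one deterministic tuning sequence tending to zero. Under a support condition on the design, some fixed convex penalty, coercive and bounded on bounded sets, achieves this if and only if time and the functional covariates are mutually independent. For independent designs and an unpenalized intercept, we characterize exactly the $L_1$ weights that work. They must grow factorially with the interaction order, and the smallest weights for covariate interactions are given by the ordered Bell numbers.

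**Keywords:** model selection; $L_1$ criterion; Gaussian kernel; irrepresentable condition; ordered Bell numbers

## 1. Introduction

In some longitudinal studies, several curves are recorded at each visit together with a response. An example is the stroke study analyzed in [1,2], where arm movements accompany a clinical score. Zhai et al. [1] described such data by the nonparametric concurrent regression model

$$y_i(t)=f(t,\boldsymbol x_i(t,\cdot))+\epsilon_i(t),\qquad i=1,\dots,n,\tag{1}$$

where $\boldsymbol x_i(t,\cdot)$ consists of $q$ curves. Pan, Wang and Wu [2], building on [3,4], decomposed $f$ in a tensor product of reproducing kernel Hilbert spaces (RKHS) and selected components with a weighted $L_1$ penalty. Their Theorem 2 gives risk consistency when $\lambda\to0$ and $n\lambda^6\to\infty$. It does not say whether the selected components are the true ones.

Selection consistency is usually studied through irrepresentable conditions. Zhao and Yu [5] treated the lasso. Bach [6] treated the group lasso and multiple kernel learning, with a strict inequality that is sufficient and a weak one that is necessary. Suzuki et al. [7] considered elastic-net penalties, and Bach [8] considered hierarchical ones. Vaiter et al. [9] covered partly smooth penalties in finite dimension. For the lasso and the group lasso, sufficiently weak correlation is harmless.

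The analysis in [6] assumes an invertible joint correlation operator. That assumption fails for the decomposition of [2], even with independent covariates, because each main effect lies in the $L^2$ closure of an interaction space.

This paper obtains two exact answers for hierarchical regression functions, under the support and error conditions of Section 2.

1. No dependence at all can be tolerated. A selection consistent penalty exists in a broad class of fixed convex penalties if and only if time and the covariates are mutually independent. The covariates need not be Gaussian.
2. Under independence, we give a necessary and sufficient condition on the $L_1$ weights, including the cases of equality. It forces factorial growth, and equal weights already fail for two independent Brownian motions.

The first result rests on the classical fact that the Fock space has only constant multipliers [10]. The second uses the Hoeffding decomposition [11]. Its condition is an analogue of Tropp's exact recovery condition [12] and of the loading-independent condition in [6]. To our knowledge, neither characterization has appeared before.

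Sections 2 and 3 describe the model and the estimators. Section 4 states the results, Section 5 gives an example, and Section 6 concludes. The appendices contain the proofs.

## 2. Nonparametric Concurrent Regression Model

Let $\mathcal X_1,\dots,\mathcal X_q$ be nonzero closed linear subspaces of $L^2[0,1]$. Let $H_j$ be the RKHS on $\mathcal X_j$ with kernel $K_j(x,x')=\exp(-\|x-x'\|^2/2)$. For time, put $k_1(t)=t-1/2$ and

$$G_0=\operatorname{span}\{1\},\qquad G_1=\operatorname{span}\{k_1\},\qquad G_2=\Big\{\gamma\in W_2^2[0,1]:\int\gamma=\int\gamma'=0\Big\}.$$

Here $1$ and $k_1$ have norm one, and $G_2$ has norm $\|\gamma''\|_{L^2}$. The model space of [2] is

$$\mathcal H=\bigoplus_\alpha\mathcal H_\alpha,\qquad \mathcal H_{(e,A)}=G_e\otimes\bigotimes_{j\in A}H_j,\qquad e\in\{0,1,2\},\quad A\subset\{1,\dots,q\}.$$

Unmarked norms and inner products of its elements are those of $\mathcal H$. We write $g_\alpha$ for the components of $g$, and $g_S$ for its projection on $\mathcal H_S=\bigoplus_{\alpha\in S}\mathcal H_\alpha$. The intercept has index $o=(0,\emptyset)$, and the index $(0,\{j\})$ is abbreviated to $j$. Set

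$$\operatorname{supp}g=\{o\}\cup\{\alpha:g_\alpha\neq0\}.$$

Write $(e,A)\preceq(e',A')$ if $e\le e'$ and $A\subset A'$. A function is *hierarchical* if its support is closed downward in this order.

The pairs $(\boldsymbol x_i,\epsilon_i)$ in (1) are independent copies of a measurable process $(\boldsymbol x,\epsilon)$. An *error law* is any conditional law of $\epsilon$ with $E(\epsilon\mid\boldsymbol x)=0$ and $E(\|\epsilon\|_{L^2}^2\mid\boldsymbol x)\le\sigma^2$ for some finite $\sigma$. The case $\epsilon=0$ is included.

Let $T$ be uniform on $[0,1]$ and independent of the process $\boldsymbol x$. Put $X_j=x_j(T,\cdot)$, and let $P$ be the law of $Z=(T,X_1,\dots,X_q)$. We assume the following throughout.

**Support condition.** The support of $P$ contains $[0,1]\times D$, where $D$ is convex and its affine hull is dense in $\prod_j\mathcal X_j$.

This makes the components identifiable. It covers laws of full support, and also bounded covariates filling the set $\{|x_j|\le1\text{ for all }j\}$.

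## 3. Model Selection and Estimation

We study exact minimizers $\hat f$ over $\mathcal H$ of

$$\frac1{2n}\sum_{i=1}^n\int_0^1\{y_i(t)-g(t,\boldsymbol x_i(t,\cdot))\}^2dt+\lambda J(g).\tag{2}$$

Criterion (5) of [2], with an unpenalized intercept and a fixed ratio between its two tuning parameters, corresponds to

$$J_w(g)=\sum_\alpha w_\alpha\|g_\alpha\|,\qquad w_o=0,\qquad w_\alpha>0\ \text{ for }\alpha\ne o.$$

More generally, call $J:\mathcal H\to[0,\infty)$ *admissible* if it is convex, bounded on bounded sets, and satisfies

$$\|g-g_o\|\le c\{1+J(g)\}\quad\text{for some constant }c.\tag{3}$$

Elastic-net and hierarchical group penalties on the component norms are admissible, with or without a penalty on the intercept. The penalty may depend on the law of the design, but not on $n$ or the data.

**Definition 1.** A penalty is *selection consistent* if there is a deterministic positive sequence $\lambda_n\to0$ with the following property. For every hierarchical $f\in\mathcal H$ and every error law, with probability tending to one, every minimizer of (2) has the same support as $f$.

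**Definition 2.** A penalty *overselects at $f$* if there is $\lambda_0>0$ with the following property. For every error law and every sequence $\ell_n$ with $\sqrt n\,\ell_n\to\infty$, with probability tending to one, every minimizer for every $\lambda\in[\ell_n,\lambda_0]$ has a nonzero component outside $\operatorname{supp}f$.

Thus overselection cannot be repaired by a data-driven choice of $\lambda$ in that interval.

## 4. Statistical Properties

**Theorem 1.** *Under the support condition, the following are equivalent.*

*(a) Some admissible penalty is selection consistent.*

*(b) $J_w$ is selection consistent for some weights $w$.*

*(c) $T,X_1,\dots,X_q$ are mutually independent.*

Condition (c) also requires that the law of the covariates does not change over time. For the penalty of [2], failure under dependence takes a stronger form: a single main effect defeats it under every error law.

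**Theorem 2.** *Assume the support condition, and suppose that $X_j$ is not independent of $(T,(X_l)_{l\ne j})$. For every $w$, there is a nonzero $f\in H_j$ at which $J_w$ overselects.*

Now suppose that (c) holds. With $X_j'$ an independent copy of $X_j$, let

$$a_j=\{E\exp(-\|X_j-X_j'\|^2/2)\}^{1/2},\qquad a_0=210^{-1/2}.$$

For $\alpha=(e,A)\preceq\beta=(e',A')$, define

$$a_{\alpha\beta}=\tau_{ee'}\prod_{j\in A'\setminus A}a_j,\qquad \tau_{ee}=1,\quad\tau_{12}=a_0,\quad\tau_{01}=\tau_{02}=0.$$

**Theorem 3.** *Assume the support condition and (c). Then $J_w$ is selection consistent if and only if*

$$w_\beta\ \ge\ \sum_{\alpha\prec\beta}a_{\alpha\beta}w_\alpha\qquad\text{for all }\beta\ne o,\tag{4}$$

*with strict inequality for $\beta=(2,\emptyset)$ and $\beta=(1,\{j\})$, $j=1,\dots,q$. Moreover:*

*(i) If all the inequalities are strict, a sequence $\lambda_n\to0$ works in Definition 1 if and only if $\sqrt n\lambda_n\to\infty$.*

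*(ii) If one of the weak inequalities (4) fails, then $J_w$ overselects at some hierarchical $f$.*

Let $\mathrm B_0,\mathrm B_1,\ldots=1,1,3,13,75,\dots$ be the ordered Bell numbers, which count ordered set partitions.

**Corollary 1.** *Under the assumptions of Theorem 3, selection consistency of $J_w$ requires*

$$w_{(0,A)}\ \ge\ \mathrm B_{|A|-1}\sum_{j\in A}w_j\prod_{l\in A\setminus\{j\}}a_l\qquad(A\neq\emptyset).\tag{5}$$

*For any positive $w_1,\dots,w_q$, some selection consistent $J_w$ attains all these bounds simultaneously.*

If $a_j=a$ and $w_j=1$ for $j=1,\dots,q$, the least weight of a $k$-way interaction is therefore

$$k\,\mathrm B_{k-1}a^{k-1}\sim\frac{k!\,a^{k-1}}{2(\log2)^k},$$

by the standard asymptotics $\mathrm B_m\sim m!/\{2(\log2)^{m+1}\}$.

The last result shows that hierarchy cannot be dropped from Definition 1, and that convexity cannot be dropped from Theorem 1.

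**Proposition 1.** *Assume the support condition. No admissible penalty satisfies Definition 1 with "every hierarchical $f$" replaced by "every $f\in\mathcal H$". The nonconvex penalty $J_w(g)+|\operatorname{supp}g|$ does satisfy it, for any $w$, whenever $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$.*

## 5. Example

Let $x_j(t,\cdot)=W_j$ for all $t$, where the $W_j$ are independent Brownian motions, and let $\mathcal X_j=L^2[0,1]$. The support condition and (c) hold. The Cameron–Martin formula gives

$$a^2=E\exp\Big(-\int_0^1W_1^2\Big)=(\cosh\sqrt2)^{-1/2}\approx0.678.$$

**Table 1.** Least interaction weights when the main effects have weight one.

| Order $k$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Exact value | $2a$ | $9a^2$ | $52a^3$ | $375a^4$ |
| Approximation | 1.65 | 6.10 | 29.0 | 172 |

Equal weights fail on a large class of functions. Take $q=2$, unit weights, and any additive $f=f_o+f_1+f_2$ with $f_1,f_2\ne0$ and $Ef_1(X_1)\,Ef_2(X_2)\ge0$. Then $J_w$ overselects at $f$, and the absent interaction between $x_1$ and $x_2$ is among the selected components. This is proved at the end of Appendix C.

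## 6. Conclusions

Under the support condition, the risk consistency in [2] extends to recovery of all hierarchical models exactly when the design is independent and the weights satisfy the condition of Theorem 3. No other fixed admissible penalty enlarges this class of designs.

The results are asymptotic, and very weak dependence may matter only in very large samples. They do not cover weights that change with $n$ or with the data. For a general admissible penalty, our counterexample depends on the tuning sequence. It works under any given error law when $n^{1/4}\lambda_n\to\infty$, which includes the range in [2], and it uses particular error laws otherwise. Theorem 2 has neither limitation.

## Appendix A. Preliminary Results

The letter $c$ denotes constants that may change. The kernel of $\mathcal H$ is bounded and continuous, and elements of $H_j$ vanish at infinity.

We use the description of the univariate Gaussian RKHS in [13]. Its elements are $\gamma(s)=e^{-s^2/2}\sum_kc_ks^k/\sqrt{k!}$, with $\|\gamma\|^2=\sum_kc_k^2<\infty$. By the Cauchy–Schwarz inequality, they are entire and satisfy

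$$|\gamma(\zeta)|\le\|\gamma\|e^{(\operatorname{Im}\zeta)^2},\qquad\zeta\in\mathbb C.\tag{A1}$$

**Lemma A1.** *(a) If $g,g',g''\in\mathcal H$ and $gg'=g''$ $P$-almost surely, then this holds everywhere. In particular, $\mathcal H$ embeds injectively in $L^2(P)$.*

*(b) A finite signed measure that annihilates $\mathcal H$ is zero. Also, $\bigotimes_{j\in A}H_j$ is dense in the $L^2$ space of $(X_j)_{j\in A}$.*

*Proof.* (a) By continuity, $gg'-g''$ vanishes on $[0,1]\times D$. For fixed $t$ it is analytic along each line, since each component restricts to a constant or to an element of a univariate Gaussian RKHS. Every point of the affine hull of $D$ lies on a line that meets $D$ in a nondegenerate segment. So the function vanishes on that hull, and then everywhere by continuity.

(b) This property of Gaussian kernels is known [14], and the argument is short. The space $\mathcal H$ contains $\exp\{st+\langle b,x\rangle-\|x\|^2/2\}$ for all $s\in\mathbb R$ and $b\in\prod_j\mathcal X_j$. If $\nu$ annihilates these functions, then $e^{-\|x\|^2/2}\nu$ has zero Laplace transform. By analytic continuation its characteristic functional vanishes, so $\nu=0$. The same argument on $\prod_{j\in A}\mathcal X_j$ gives the density statement. ∎

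For a probability measure $Q$, define $C_Q$ on $\mathcal H$ by $\langle C_Qg,h\rangle=\langle g,h\rangle_Q=\int gh\,dQ$. The operator $C=C_P$ is compact and injective.

Give $L^2[0,1]^n$ the inner product $\langle u,v\rangle_n=n^{-1}\sum_i\int u_iv_i$, and map $g\in\mathcal H$ to $(g(t,\boldsymbol x_i(t,\cdot)))_i$. Define $C_n$ and $\xi_n$ by $\langle C_ng,h\rangle=\langle g,h\rangle_n$ and $\langle\xi_n,h\rangle=\langle\epsilon,h\rangle_n$. Both $C_n-C$, in Hilbert–Schmidt norm, and $\xi_n$ are averages of independent, identically distributed, centered, square-integrable elements. Hence

$$\delta_n:=\|C_n-C\|+\|\xi_n\|=O_p(n^{-1/2}).$$

Up to a constant, (2) is the case $C_Q=C_n$, $\xi=\xi_n$ of

$$F(g)=\tfrac12\|g-f\|_Q^2-\langle\xi,g-f\rangle+\lambda J(g).$$

Write $\delta=\|C_Q-C\|+\|\xi\|$, and take $\lambda\le1$.

**Lemma A2.** *Let $J\ge0$ be weakly lower semicontinuous and bounded on bounded sets, and let it satisfy (3).*

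*(a) There is $\eta_0\in(0,1]$ such that $\|f\|\le R$, $\delta\le\eta_0\lambda$ and $F(g)\le F(f)$ imply $\|g\|\le c_R$.*

*(b) Fix $f$. Along any sequence with $\lambda\to0$, $\delta/\lambda\to0$ and $F(g)\le F(f)$, we have $g\to f$ weakly and in $L^2(P)$, and $J(g)\to J(f)$. If $J=J_w$, then also $\|g-f\|\to0$.*

*Proof.* By (3) and boundedness of the kernel,

$$\|g\|\le c_1\{1+J(g)+\|g\|_Q\}\quad\text{for every }Q.\tag{A2}$$

With $d=\|g-f\|$, the inequality $F(g)\le F(f)$ gives

$$\tfrac12\|g-f\|_Q^2+\lambda J(g)\le\lambda J(f)+\delta d.$$

So both $J(g)$ and $\|g-f\|_Q$ are at most $1+J(f)+\eta_0d$. Then (A2) gives $d\le c_R+2c_1\eta_0d$, which proves (a) for $\eta_0\le1/(4c_1)$.

In (b), the same inequality gives $\limsup J(g)\le J(f)$ and $\|g-f\|_P^2\le\|g-f\|_Q^2+\delta d^2\to0$. By injectivity, $f$ is the only weak cluster point. Lower semicontinuity yields $J(g)\to J(f)$. For $J_w$, each summand is lower semicontinuous, so each converges. Weak convergence and convergence of the norms give strong convergence. ∎

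We say that a property of minimizers holds *eventually* if, for some $\eta>0$, it holds whenever $\lambda\le\eta$ and $\delta_n\le\eta\lambda$. If $\sqrt n\,\ell_n\to\infty$, it then holds for all $\lambda\in[\ell_n,\eta]$ with probability tending to one.

Minimizers of (2) exist by (A2). For convex $J$, each satisfies

$$z:=\lambda^{-1}\{C_n(f-\hat f)+\xi_n\}\in\partial J(\hat f).\tag{A3}$$

Subgradients of an admissible penalty are bounded on bounded sets. For $J_w$, we have $\|z_\alpha\|\le w_\alpha$, and $z_\alpha=w_\alpha\hat f_\alpha/\|\hat f_\alpha\|$ when $\hat f_\alpha\ne0$.

**Lemma A3.** *If an admissible penalty is selection consistent with the sequence $\lambda_n$, then $\sqrt n\lambda_n\to\infty$.*

*Proof.* A similar necessity statement appears in [6]. Take $f=0$ and $\epsilon_i=\zeta_ik_1$, with $\zeta_i$ standard normal and independent of the design. Suppose that a minimizer is a constant $d$. Since $\int k_1=0$, we have $d^2\le2\lambda_nJ(0)$, so $z$ is bounded by a constant. But $\langle z,k_1\rangle=\bar\zeta/(12\lambda_n)$. Hence $\Pr(|\bar\zeta|\le c\lambda_n)\to1$, which gives the claim. ∎

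## Appendix B. Dependent Designs and Proof of Theorem 2

Let $\mathcal G_j=\mathbb R\oplus H_j$. By Lemma A1(b), the $L^2(P)$ projection on its closure is $E(\cdot\mid X_j)$.

**Lemma A4.** *If $E\{h(Z)\mid X_j\}$ has a version in $\mathcal G_j$ for every $h\in\mathcal H$, then $X_j$ is independent of $(T,(X_l)_{l\ne j})$.*

*Proof.* Let $h$ belong to the tensor product of the factors other than $\mathcal G_j$. Write $E(h\mid X_j)=c+\varphi(X_j)$ with $\varphi\in H_j$.

For $\gamma\in H_j$, the product $\gamma h$ is in $\mathcal H$, and $E(\gamma h\mid X_j)=c\gamma+\gamma\varphi$. By the hypothesis and Lemma A1(a), $\gamma\varphi\in\mathcal G_j$. It vanishes at infinity, so $\gamma\varphi\in H_j$. By the closed graph theorem, multiplication by $\varphi$ is bounded on $H_j$, say with norm $M$. Therefore

$$\|\varphi^kK_j(0,\cdot)\|\le M^k,\qquad k\ge1.$$

Restrict these functions to a line through the origin, parametrized by arc length. Restriction does not increase the RKHS norm, so (A1) gives

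$$|\varphi(\zeta)|^k\,|e^{-\zeta^2/2}|\le M^ke^{(\operatorname{Im}\zeta)^2}.$$

Taking $k$th roots and letting $k\to\infty$ shows that $|\varphi|\le M$ on $\mathbb C$. By Liouville's theorem, $\varphi$ is constant on the line. Since it vanishes at infinity and the line was arbitrary, $\varphi=0$.

Thus $E(\gamma h)=E\gamma\,Eh$ for all $\gamma\in\mathcal G_j$ and all such $h$. These products span a dense subspace of $\mathcal H$. By Lemma A1(b), $P$ is the product of the two marginal laws. ∎

**Proof of Theorem 2.** By Lemma A4, there is $h\in\mathcal H$ with $E(h\mid X_j)\notin\mathcal G_j$. We claim that

$$\sup\{\langle r,h\rangle_P:\ r\in\mathcal G_j,\ Er=0,\ \|(Cr)_j\|=1\}=\infty.$$

The map $r\mapsto(Cr)_j$ is injective on $\mathcal G_j$ by Lemma A1. If the supremum were finite, the Riesz theorem would give $\gamma\in H_j$ with $\langle r,h-\gamma\rangle_P=0$ for all centered $r\in\mathcal G_j$. Then $E(h\mid X_j)-\gamma$ would be constant, a contradiction.

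Let $L=\|h\|(\sum_\alpha w_\alpha^2)^{1/2}$, so that $|\langle z,h\rangle|\le L$ always. Choose $r$ as above with $w_j\langle r,h\rangle_P>L$, and set $f=(Cr)_j$.

Suppose that a minimizer $\hat f$ lies in $\mathcal G_j$. By Lemma A2, $\|\hat f_j\|$ is eventually as close to one as we wish. Put $\mu=\lambda w_j/\|\hat f_j\|$. Let $h^\mu$ minimize $\|h-u\|_n^2+\mu\|u_j\|^2$ over $u\in\mathcal G_j$. For $u\in\mathcal G_j$, the two optimality conditions are

$$\langle y-\hat f,u\rangle_n=\mu\langle\hat f_j,u_j\rangle,\qquad\langle h-h^\mu,u\rangle_n=\mu\langle h_j^\mu,u_j\rangle.$$

Use $u=h^\mu$ in the first and $u=f-\hat f$ in the second. Since $\langle f,h_j^\mu\rangle=\langle r,h^\mu\rangle_P$, we obtain

$$\langle z,h\rangle=\frac{w_j}{\|\hat f_j\|}\Big\{\langle r,h^\mu\rangle_P+\mu^{-1}\langle\epsilon,h-h^\mu\rangle_n\Big\}.\tag{A4}$$

Comparing $h^\mu$ with $u=0$ gives $\|h^\mu\|\le c\mu^{-1/2}$ for $\mu\le1$. The second optimality condition with $u=r$ then shows that, eventually,

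$$|\langle r,h-h^\mu\rangle_P|\le\mu|\langle h_j^\mu,r_j\rangle|+\delta_n\|r\|\,\|h-h^\mu\|\le c\lambda^{1/2}.$$

For the error term, define $V:H_j\to L^2[0,1]^n$ by $V\gamma=\gamma-\langle\gamma,1\rangle_n$, and put $\bar h=h-\langle h,1\rangle_n$. The ridge residual is $h-h^\mu=\mu(VV^*+\mu)^{-1}\bar h$. Hence

$$\sup_{\mu\ge m}\mu^{-1}|\langle\epsilon,h-h^\mu\rangle_n|\le\int_m^\infty|\langle\epsilon,(VV^*+s)^{-2}\bar h\rangle_n|\,ds.$$

For any $v$ determined by the covariates, the conditional second moment of $\langle\epsilon,v\rangle_n$ is at most $\sigma^2\|v\|_n^2/n$. So the integral has expectation at most $\sigma\|h\|_\infty/(m\sqrt n)$. This tends to zero for $m=w_j\ell_n/2$.

Consequently, for small enough $\lambda_0$, with probability tending to one the right side of (A4) exceeds $L$ for every $\lambda\in[\ell_n,\lambda_0]$ and every minimizer in $\mathcal G_j$. On that event no such minimizer exists. ∎

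A general penalty does not reduce to ridge regression. We use a category argument instead.

**Lemma A5.** *Let $o\in S$. Suppose that the $L^2(P)$ projection of some $h\in\mathcal H$ on the closure of $\mathcal H_S$ is not in $\mathcal H_S$. Let $J$ be admissible and $\lambda_n\to0$. Assume either that $\epsilon=0$ and $\sqrt n\lambda_n\to\infty$, or that the error law is arbitrary and $n^{1/4}\lambda_n\to\infty$.*

*Let $p_n(f)$ be the outer probability that some minimizer of (2) lies in $\mathcal H_S$. Then $\liminf_np_n(f)=0$ for some $f$ with $\operatorname{supp}f=S$.*

*Proof. Step 1.* For each $k$, there is $s^k\in\mathcal H_S$ with

$$\|(Cs^k)_S\|\le1/k,\qquad\langle s^k,h\rangle_P\ge k.$$

Otherwise $|\langle s,h\rangle_P|\le k^2\|(Cs)_S\|$ on $\mathcal H_S$. The Riesz theorem would then give $h'\in\mathcal H_S$ with $\langle s,h-h'\rangle_P=0$ for all $s\in\mathcal H_S$, contrary to the hypothesis.

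*Step 2.* Fix $f^0\in\mathcal H_S$. Let $g^k$ minimize $F$ over $\mathcal H_S$, with $f=f^0$, $Q=P$, $\lambda=1/k$ and $\xi=(Cs^k)_S/k$. By Lemma A2, $g^k$ exists for large $k$, $\|g^k-f^0\|_P\to0$, and $J(g^k)\to J(f^0)$.

Put $r^k=s^k+k(f^0-g^k)$. The optimality condition reads

$$J(u)\ge J(g^k)+\langle r^k,u-g^k\rangle_P,\qquad u\in\mathcal H_S.\tag{A5}$$

Moreover, $\langle r^k,h\rangle_P\ge k(1-\|f^0-g^k\|_P\|h\|_P)\to\infty$.

*Step 3.* Let

$$\mathcal B=\{f\in\mathcal H_S:J(f)+\|f\|_P\le J(0)+1\}.$$

This set is weakly compact. Since $C$ is compact and injective, $\|\cdot\|_P$ metrizes its weak topology, and we give $\mathcal B$ this topology. Let $\mathcal B^\circ$ be the subset where the inequality is strict. It is norm-open in $\mathcal H_S$, and it is dense in $\mathcal B$ by convexity. By Lemma A2(a), there is $L$ such that $|\langle z,h\rangle|\le L$ for all $f\in\mathcal B$ whenever $\delta_n\le\eta_0\lambda_n$.

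Take a nonempty open set $O\subset\mathcal B$. Step 2 supplies a pair $(g,r)$ satisfying (A5), with $g\in O\cap\mathcal B^\circ$ and $\langle r,h\rangle_P>L$. For large $n$,

$$O_n=\{f\in\mathcal B:\|f-g-\lambda_nr\|_P<\lambda_n/n\}$$

is a nonempty open subset of $O$. We show that $\sup_{O_n}p_n\to0$.

Write $f\in O_n$ as $g+\lambda_nr+\rho$. By Markov's inequality, $\|\rho\|_n=o_p(\lambda_n)$, with probability bounds uniform in $f$. Suppose that $\delta_n\le\eta_0\lambda_n$ and that a minimizer $\hat f$ lies in $\mathcal H_S$. Then $\Delta=\hat f-g$ is bounded in $\mathcal H$. By (A3) and (A5),

$$\langle z,\Delta\rangle\ge J(\hat f)-J(g)\ge\langle r,\Delta\rangle_P.$$

Substituting $\lambda_nz=C_n(\lambda_nr+\rho-\Delta)+\xi_n$ gives

$$\|\Delta\|_n^2\le\|\rho\|_n\|\Delta\|_n+c(\|\xi_n\|+\lambda_n\delta_n).$$

Under either assumption, the last term is $o_p(\lambda_n^2)$. Therefore $\|\Delta\|_n=o_p(\lambda_n)$, and

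$$\langle z,h\rangle=\langle r,h\rangle_n+\lambda_n^{-1}\{\langle\rho-\Delta,h\rangle_n+\langle\xi_n,h\rangle\}=\langle r,h\rangle_P+o_p(1).$$

This contradicts $|\langle z,h\rangle|\le L$ outside an event whose probability tends to zero uniformly in $f\in O_n$.

*Step 4.* For each $N$, Step 3 shows that

$$\{f\in\mathcal B:p_n(f)<1/N\text{ for some }n\ge N\}$$

contains a dense open subset of $\mathcal B$. For $\alpha\in S$, the set $\{f\in\mathcal B:f_\alpha\ne0\}$ is open, and it is dense because $\mathcal B^\circ$ is dense and norm-open. By Baire's theorem, all these sets have a common point. ∎

## Appendix C. Independent Designs and Proof of Theorem 3

Assume (c). Let $m_j=EK_j(X_j,\cdot)$, so that $\langle\gamma,m_j\rangle=E\gamma(X_j)$ and $\|m_j\|=a_j$. Let $m_0\in G_2$ represent the functional $\gamma\mapsto12\int\gamma k_1$. Two integrations by parts give

$$\int\gamma k_1=\int\gamma''k_3,\qquad k_3(t)=\tfrac16\,t(t-\tfrac12)(t-1),\qquad\int k_3^2=\frac1{30240}.$$

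Since $\gamma\mapsto\gamma''$ maps $G_2$ isometrically onto $L^2[0,1]$, we get $\|m_0\|=12/\sqrt{30240}=a_0$.

Center the factors by $\gamma\mapsto\gamma-\langle\gamma,m_j\rangle$ on $H_j$, by $\gamma\mapsto\gamma-\langle\gamma,m_0\rangle k_1$ on $G_2$, and by the identity on $G_0$ and $G_1$. The tensor product of these maps is an operator $U_\beta:\mathcal H_\beta\to\mathcal H$.

For $\alpha=(e,A)$, put $|\alpha|=e+|A|$. Let $\psi_\alpha\in\mathcal H_\alpha$ be the unit vector with factors $m_j/a_j$, $j\in A$, and with time factor $1$, $k_1$ or $m_0/a_0$ for $e=0,1,2$ respectively. For $g\in\mathcal H_\beta$ and $u=U_\beta g$, the following hold.

- **(U1)** $u_\beta=g$, $\|u_\alpha\|\le a_{\alpha\beta}\|g\|$ for $\alpha\prec\beta$, and the other components vanish.
- **(U2)** $u$ is $L^2(P)$-orthogonal to $\mathcal H_\alpha$ unless $\alpha\succeq\beta$. In particular, $\langle u,g\rangle_P=\|u\|_P^2$.
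- **(U3)** $U_\beta\psi_\beta=\sum_{\alpha\preceq\beta}(-1)^{|\beta|-|\alpha|}a_{\alpha\beta}\psi_\alpha$.

Expanding the tensor product gives (U1) and (U3). For (U2), use independence to integrate first over a coordinate in which $\alpha$ is smaller than $\beta$.

**Sufficiency with strict inequalities.** Let $f$ be hierarchical, $\|f\|\le R$ and $\delta_n\le\eta_0\lambda$. Suppose that $\operatorname{supp}\hat f\not\subset\operatorname{supp}f$, and let $\beta$ be maximal in the difference. Neither support contains an index strictly above $\beta$.

Put $g=\hat f_\beta/\|\hat f_\beta\|$ and $u=U_\beta g$. By (U2), $\langle f-\hat f,u\rangle_P=-\|\hat f_\beta\|\,\|u\|_P^2\le0$. Hence (A3) and (U1) give

$$w_\beta-\sum_{\alpha\prec\beta}a_{\alpha\beta}w_\alpha\ \le\ w_\beta+\sum_{\alpha\prec\beta}\langle z_\alpha,u_\alpha\rangle=\langle z,u\rangle\ \le\ c_R\,\delta_n/\lambda.\tag{A6}$$

If all inequalities in (4) are strict, this is eventually impossible. Also, $\operatorname{supp}f\subset\operatorname{supp}\hat f$ eventually, by Lemma A2(b). With Lemma A3, this proves (i).

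**Sufficiency with the permitted equalities.** Fix $\lambda\le1$ and $R$. We claim that, for some $\eta(\lambda,R)>0$, the bound $\delta_n\le\eta(\lambda,R)$ excludes false components for all hierarchical $f$ with $\|f\|\le R$.

Otherwise, take a sequence of counterexamples with $\delta\to0$ and the same $\beta$. Along a subsequence, $(f-\hat f)/\lambda$ converges weakly to some $r$. By compactness of $C$, $z$ converges in norm to $Cr$. So $g=z_\beta/w_\beta$ and $u$ also converge in norm. Keep the same letters for the limits. By (A6), equality holds in (4) at $\beta$, and

$$\langle z_\alpha,u_\alpha\rangle=-a_{\alpha\beta}w_\alpha\qquad\text{for all }\alpha\prec\beta.\tag{A7}$$

Let $\omega=o$ if $\beta$ has time index $0$, and $\omega=(1,\emptyset)$ otherwise. If $|\beta|\le|\omega|+1$, then (4) is strict at $\beta$, either by assumption or because its right side is zero. Hence $|\beta|\ge|\omega|+2$.

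Lower one factor of $\beta$, from $H_j$ to the constants or from $G_2$ to $G_1$. The resulting index $\alpha$ has $w_\alpha>0$, so (A7) forces $\|u_\alpha\|=a_{\alpha\beta}$. This means that $g$ is fixed by the orthogonal projection on $m_j$, respectively $m_0$, in that factor. As this holds for every such factor, $g=\pm\psi_\beta$.

Now choose $\omega\prec\alpha\prec\beta$ with $|\alpha|=|\omega|+1$. By (U3) and (A7), there is a sign $s$ such that

$$z_\alpha=s\,w_\alpha\psi_\alpha,\qquad z_\omega=-s\,w_\omega\psi_\omega.$$

The definitions of $m_0,\dots,m_q$ give $\langle\psi_\alpha,\gamma\rangle=c\langle\psi_\omega,\gamma\rangle_P$ on $\mathcal H_\alpha$, with $c>0$. Since $z=Cr$,

$$\langle r,\gamma\rangle_P=s\,c\,w_\alpha\langle\psi_\omega,\gamma\rangle_P,\qquad\gamma\in\mathcal H_\alpha.$$

The function $\psi_\omega$ lies in the $L^2(P)$ closure of $\mathcal H_\alpha$. This follows from Lemma A1(b), or, for $\alpha=(2,\emptyset)$, from the fact that $G_2$ contains all trigonometric polynomials of mean zero. Letting $\gamma\to\psi_\omega$ gives $-w_\omega=c\,w_\alpha\|\psi_\omega\|_P^2>0$. This contradiction proves the claim.

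Choose integers $R_n\to\infty$ so slowly that $\sqrt n\min\{1/R_n,\eta(1/R_n,R_n)\}\to\infty$, and set $\lambda_n=1/R_n$. The claim and Lemma A2(b) give selection consistency.

**Necessity of (4).** Suppose that (4) fails at $\beta$. Take the hierarchical function

$$f=-\sum_{\alpha\prec\beta}(-1)^{|\beta|-|\alpha|}\psi_\alpha,$$

and let $u=U_\beta\psi_\beta$. Consider a sequence with $\lambda\to0$, $\delta/\lambda\to0$ and $\operatorname{supp}\hat f\subset\operatorname{supp}f$. By (U2) and (A3), $\langle z,u\rangle\to0$. However, Lemma A2(b) gives $z_\alpha\to w_\alpha f_\alpha$ for $\alpha\prec\beta$. By (U3),

$$\limsup\langle z,u\rangle\le w_\beta-\sum_{\alpha\prec\beta}a_{\alpha\beta}w_\alpha<0.$$

So eventually every minimizer has a false component, which proves (ii). By Lemma A3, $J_w$ is not selection consistent.

**Necessity of the strict inequalities.** Let $\omega=(1,\emptyset)$, and let $\beta$ be $(2,\emptyset)$ or $(1,\{j\})$. Suppose that $w_\beta=a_{\omega\beta}w_\omega$. By Lemma A3, we may assume $\sqrt n\lambda_n\to\infty$. Take

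$$f=k_1,\qquad u=U_\beta\psi_\beta=\psi_\beta-a_{\omega\beta}k_1,\qquad\epsilon_i(t)=\zeta_i\,u(t,\boldsymbol x_i(t,\cdot)),$$

with $\zeta_i$ as in Lemma A3. Eventually $z_\omega=w_\omega k_1$, so $\langle z,u\rangle\le0$. If the support is correct, then (U2) and Lemma A2(b) give

$$\sqrt n\lambda_n\langle z,u\rangle=\sqrt n\langle\epsilon,u\rangle_n+o_p(1).$$

The right side has a nondegenerate centered normal limit. The probability of correct selection therefore has upper limit at most $1/2$. ∎

**Proof of Corollary 1.** Iterate (4) over indices $(0,A)$ until singletons are reached. Each chain $\{j\}\subsetneq\dots\subsetneq A$ contributes $w_j\prod_{l\in A\setminus\{j\}}a_l$. These chains correspond to ordered partitions of $A\setminus\{j\}$, which gives (5). To attain the bounds, impose equality in (4) for all $(0,A)$ with $|A|\ge2$, and choose the weights with time index $1$ or $2$ recursively with strict inequality. ∎

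**Proof of the claim in Section 5.** Let $\beta=(0,\{1,2\})$ and $v_j=f_j/\|f_j\|$. Put $g=v_1\otimes m_2+m_1\otimes v_2$ and $u=U_\beta g$. Then

$$\|g\|^2=2a^2+2\,Ev_1(X_1)\,Ev_2(X_2)\ge2a^2>1.$$

Consider a sequence with $\lambda\to0$, $\delta/\lambda\to0$ and $\hat f_\beta=0$. Components with time index $1$ or $2$ integrate to zero in $t$. Together with (U2), this gives $\langle f-\hat f,u\rangle_P=0$, so $\langle z,u\rangle\to0$. But $z_j\to v_j$, and so $\limsup\langle z,u\rangle\le\|g\|-\|g\|^2<0$. Hence $\hat f_\beta\ne0$ eventually. ∎

## Appendix D. Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1.** Under (c), choose weights recursively so that (4) is strict. Theorem 3 gives (b), and (b) implies (a).

Assume (a). By Lemma A3, $\sqrt n\lambda_n\to\infty$. Fix $j$ and take $S=\{o,j\}$, so that $\mathcal H_S=\mathcal G_j$. Every function with support $S$ is hierarchical. Lemma A5 with $\epsilon=0$ therefore shows that $E(h\mid X_j)\in\mathcal G_j$ for all $h\in\mathcal H$. By Lemma A4, $X_j$ is independent of the vector of all other coordinates of $Z$. This holds for every $j$, which gives (c). ∎

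**Proof of Proposition 1.** Take $S=\{o,(2,\emptyset)\}$. The function $k_1$ lies in the $L^2(P)$ closure of $\mathcal H_S$ but not in $\mathcal H_S$. Lemmas A3 and A5 give the first statement. For $q\ge2$, the same argument applies to the pure interaction $S=\{o,(0,\{1,2\})\}$, with any nonzero $h\in H_1$.

For the second statement, both $J_w$ and $g\mapsto|\operatorname{supp}g|$ are weakly lower semicontinuous, so Lemma A2 applies to their sum. Along any sequence of minimizers with $\lambda\to0$ and $\delta/\lambda\to0$, the sum converges to its value at $f$, and hence so does each term. Weak convergence also gives $\operatorname{supp}f\subset\operatorname{supp}\hat f$ eventually. The two supports are therefore eventually equal. ∎
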